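# Global Rates of Optimal Order for Sequential Hot-Starts From a Face-Wise Contraction Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential hot-starts solve a strictly convex quadratic program (QP) by calling a black-box solver for a reference QP with frozen matrices. The analysis of Johnson, Kirches, and Wächter applies once the active set has settled. We show that matrix inequalities on the individual faces of the inequality constraints already give a global rate.

Suppose that the Hessians agree and that the constraint matrix has relative error at most $\rho<1$ on every face, measured in that face's own energy seminorm. Then a damped form of their refinement iteration converges from every starting point, with a factor $2\rho/(1+\rho)$ per hot-start in the bound on the squared error. The factor is independent of dimension, conditioning, degeneracy, and the number of active-set changes. In high dimension, the resulting number of matrix-vector products is optimal among deterministic methods up to an absolute constant. The damping factor $1/2$ works for all $\rho<1$, while every factor in $(1/2,1]$ can cycle.

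We also treat inexact Hessians. Under face-wise rank and angle conditions, a nested method needs no contraction and attains the square-root dependence of conjugate gradients, up to logarithmic factors.

**Keywords:** quadratic programming – hot starts – inexact Jacobian – preconditioner – global rate of convergence – supermodularity – lower complexity bounds

## 1 Introduction

This article studies how well a preconditioner can work for the QP

$$\min_{d\in\mathcal D}\ f(d):=\tfrac12d^TWd+g^Td\quad\text{s.t.}\quad Ad+c=0. \tag{1}$$

Here $\mathcal D\subseteq\mathbb R^n$ is a polyhedron, such as $\{d\ge\ell\}$. Throughout, $W$ is symmetric positive definite, $A\in\mathbb R^{m\times n}$ has rank $m$, and some feasible point lies in the interior of $\mathcal D$.

As in Johnson, Kirches, and Wächter [8], the matrices $W$, $A$, and $A^T$ are accessible only through products with vectors. The preconditioner is a solver for the reference QP

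$$\min_{d\in\mathcal D}\ \tfrac12d^T\widetilde Wd+\widetilde g^Td\quad\text{s.t.}\quad \widetilde Ad+\widetilde c=0, \tag{2}$$

with fixed $\widetilde W\succ0$ and $\widetilde A$. A *hot-start* returns the solution of (2) and an equality multiplier, for vectors $\widetilde g,\widetilde c$ of our choice.

For a nonempty face $\mathcal F$ of $\mathcal D$, let the columns of $Z$ be a basis of the subspace parallel to $\mathcal F$. Put $H_{\mathcal F}=Z(Z^TWZ)^{-1}Z^T$, with $H_{\mathcal F}=0$ at a vertex. We say that $\mathcal F$ *passes the test with factor $\rho$* if

$$(A-\widetilde A)H_{\mathcal F}(A-\widetilde A)^T\preceq\rho^2\,\widetilde AH_{\mathcal F}\widetilde A^T. \tag{3}$$

This is an energy-norm strengthening of the local contraction condition [8, (27)]. It compares matrices on one face and says nothing about how different faces are related. Our results are as follows.

- **Global rate.** If $\widetilde W=W$ and all faces pass with $\rho<1$, a damped form of [8, Algorithm 1] converges globally at a rate that depends only on $\rho$ and the damping. For a given starting point, only an explicit subfamily of faces must pass (Theorem 1). Corollary 1 allows $\widetilde W\ne W$.
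- **No contraction needed.** Suppose that the preconditioned Schur complements of all faces have spectra in $[1/\kappa,1]$, and that rank and angle conditions hold on all faces. If $\widetilde W\preceq W\preceq\kappa_W\widetilde W$, then $O(\sqrt{\kappa\kappa_W})$ hot-starts per digit suffice, up to logarithmic factors (Theorem 2).
- **Sharpness.** The largest damping factor in $(0,1]$ that works for all $\rho<1$ is $1/2$. The undamped method can cycle when every face passes with $\rho=0.31$ (Theorem 3). In high dimension, no deterministic method improves the order of the product count in Theorem 1 (Theorem 4).

We count hot-starts and products. We do not bound the pivots taken inside the reference solver.

### 1.1 Motivation

A preconditioner for a linear system is useful because the iteration count depends only on the preconditioned matrix. In model-predictive control one wants the same guarantee for QPs, since Jacobians are expensive and the active set changes between samples.

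The analyses of frozen-Jacobian iterations in [2, 4, 8] are local. The Krylov acceleration in [8] starts only after the active set repeats, and that paper ends by doubting that a globally convergent variant can leave the active set to the black box. The contraction estimate of [15] permits active-set changes near a strongly regular solution. It requires the matrix error to be small, in one fixed norm, compared with the inverse regularity modulus.

Global results are known in other settings. Newton-type methods on the dual function converge globally [7]. The method of [13] has the conjugate gradient rate on each face, with an exponential bound on the number of faces visited. Accelerated rates are known for smooth objectives with equality constraints [3, 12]. Accelerated projected gradients cover the case $A=\widetilde A$ [1].

When $A\ne\widetilde A$, each face has its own natural norm for the multipliers, and these norms can differ by arbitrarily large factors. A Bregman distance can follow such changes, but relative smoothness alone does not permit acceleration [5]. We observe that (3) implies a stronger property: the conjugate of the objective is supermodular, in the sense of [14], on certain planes. This property passes across face boundaries without loss.

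Our Lyapunov function is modeled on the one for Nesterov's method [11], and its form was suggested by Zames–Falb multipliers [9, 16]. Cycles on roots of unity were used for the heavy-ball method in [6]. The lower bound adapts the resisting-oracle technique of [10].

**Structure of the Article.** Section 2 turns face-wise inequalities into a global one. Section 3 analyzes damped refinement, and Section 4 removes the contraction requirement. Section 5 discusses the hypotheses and proves the two negative results. Section 6 concludes.

**Notation.** We write $\Delta=A-\widetilde A$ and $\|a\|_W^2=a^TWa$. For a face $\mathcal F$, we write $\langle a,b\rangle_{\mathcal F}=a^TH_{\mathcal F}b$, with seminorm $\|\cdot\|_{\mathcal F}$. Note that $H_{\mathcal F}\preceq H_{\mathcal D}=W^{-1}$. Test (3) reads $\|\Delta^T\xi\|_{\mathcal F}\le\rho\|\widetilde A^T\xi\|_{\mathcal F}$ for all $\xi$. Equality multipliers enter the Lagrangian with a plus sign.

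## 2 Faces and the Dual Function

### 2.1 The Dual Problem

Let $x(u)$ minimize $f(d)+u^Td$ over $\mathcal D$, and let $-\Psi(u)$ be the optimal value. The function $\Psi$ is convex, $\nabla\Psi=-x$, and $\|x(u)-x(u')\|_W\le\|u-u'\|_{W^{-1}}$. By strong convexity,

$$\Gamma(u,d):=f(d)+u^Td+\Psi(u)\ \ge\ \tfrac12\|d-x(u)\|_W^2\qquad(d\in\mathcal D). \tag{4}$$

The optimal multipliers of (1) are the minimizers of $\psi(\lambda)=\Psi(A^T\lambda)-c^T\lambda$. For every $d\in\mathcal D$,

$$\psi(\lambda)=\Gamma(A^T\lambda,d)-f(d)-\lambda^T(Ad+c). \tag{5}$$

As $d$ ranges over a small ball around an interior feasible point, $Ad+c$ covers a neighborhood of zero. Hence $\psi$ has compact level sets.

We fix a primal-dual solution $(d_*,\lambda_*)$ and put $\psi_*=\psi(\lambda_*)$. Then $d_*=x(A^T\lambda_*)$, and (5) gives

$$\psi(\lambda)-\psi_*=\Gamma(A^T\lambda,d_*). \tag{6}$$

### 2.2 Crossing Face Boundaries

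A face is *reached from* $\mathcal U\subseteq\mathbb R^n$ if its relative interior contains $x(u)$ for some $u\in\mathcal U$.

**Lemma 1** *Let $\mathcal U$ be a convex set containing $u$, $u+a$, $u+b$, and $u+a+b$. Suppose that $\langle a,b\rangle_{\mathcal F}\ge0$ for all faces reached from $\mathcal U$. Then, for all $d\in\mathcal D$,*

$$\Gamma(u+a,d)+\Gamma(u+b,d)\le\Gamma(u,d)+\Gamma(u+a+b,d).$$

**Proof.** Let $\mathcal N_{\mathcal F}$ be the normal cone of $\mathcal D$ on the relative interior $\operatorname{ri}\mathcal F$. The sets

$$\{u':x(u')\in\operatorname{ri}\mathcal F\}=-(W\operatorname{ri}\mathcal F+g+\mathcal N_{\mathcal F})$$

form a finite partition of $\mathbb R^n$ into convex sets. On each of them, $x(u')$ is the minimizer over the affine hull of $\mathcal F$, so $x$ is affine with linear part $-H_{\mathcal F}$. Thus, on any line and for all but finitely many $t$,

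$$\tfrac{\mathrm d}{\mathrm dt}\nabla\Psi(u'+ta)=H_{\mathcal F}\,a,\qquad\text{where }x(u'+ta)\in\operatorname{ri}\mathcal F. \tag{7}$$

Since $\nabla\Psi$ is continuous, we obtain $b^T\big(\nabla\Psi(u+sb+a)-\nabla\Psi(u+sb)\big)\ge0$ for $s\in[0,1]$. Integration over $s$ proves the inequality for $\Psi$. The function $\Gamma(\cdot,d)$ differs from $\Psi$ by an affine function. □

## 3 Damped Iterative Refinement

We assume $\widetilde W=W$ in Sections 3.1 and 3.2. Given a damping factor $h>0$, the step is computed from

$$\begin{aligned}\min_p\quad&\tfrac12p^T\widetilde Wp+(g+Wd_k+A^T\lambda_k)^Tp\\ \text{s.t.}\quad&\widetilde Ap+h(Ad_k+c)=0,\qquad d_k+p\in\mathcal D.\end{aligned} \tag{8}$$

In the variable $d_k+p$, this QP has the form (2).

**Algorithm 1** Damped refinement for QP (1)

1. Choose $d_0\in\mathcal D$ and $\lambda_0\in\mathbb R^m$.
2. For $k=0,1,2,\dots$:
   - Solve (8) by a hot-start, obtaining $p_k$ and an equality multiplier $p_k^\lambda$.
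   - Set $d_{k+1}=d_k+p_k$ and $\lambda_{k+1}=\lambda_k+hp_k^\lambda$.

For $h=1$ this is [8, Algorithm 1]. The damping acts on the constraint residual and the multiplier step, while the primal step is taken in full. With $M=\widetilde A/h$, the optimality conditions of (8) are

$$d_{k+1}=x\big(A^T\lambda_k+M^T(\lambda_{k+1}-\lambda_k)\big),\qquad M(d_{k+1}-d_k)+Ad_k+c=0. \tag{9}$$

### 3.1 Iteration on a Fixed Face

We first relate (3) to the local theory. Let $h=1$ and $\widetilde AH_{\mathcal F}\widetilde A^T\succ0$, and consider the linear iteration obtained by staying on $\mathcal F$. By (9), a nonzero eigenvalue $t$ of its iteration matrix satisfies

$$(t\widetilde A+\Delta)H_{\mathcal F}(t\widetilde A+\Delta)^T\xi=0$$

for some nonzero $\xi\in\mathbb C^m$. Multiplying by $\bar\xi^T$ gives $a_2t^2+2a_1t+a_0=0$ with real coefficients. The Cauchy–Schwarz inequality gives $a_1^2\le a_0a_2$, and (3) gives $a_0\le\rho^2a_2$. Therefore $|t|^2=a_0/a_2\le\rho^2$.

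Thus (3) with $\rho<1$ implies [8, (27)] in a suitable norm. Section 5.3 shows that a bound on the spectral radius alone cannot give a dimension-free rate.

### 3.2 Iteration Across Faces

Fix $0<\rho<1$ and $0<h\le1/(1+\rho)$, and define

$$\mu=h(1-\rho),\qquad q=1-\mu,\qquad B=A-\mu M,\qquad Q=M-A.$$

Then $B+Q=qM$. Moreover, $B=\rho\widetilde A+\Delta$ and $Q=\rho\widetilde A-\Delta+(h^{-1}-1-\rho)\widetilde A$. Hence, on every face that passes the test and for all $\xi$,

$$\begin{aligned}\langle B^T\xi,Q^T\xi\rangle_{\mathcal F}={}&\rho^2\|\widetilde A^T\xi\|_{\mathcal F}^2-\|\Delta^T\xi\|_{\mathcal F}^2\\&+(h^{-1}-1-\rho)\big(\rho\|\widetilde A^T\xi\|_{\mathcal F}^2+\langle\Delta^T\xi,\widetilde A^T\xi\rangle_{\mathcal F}\big)\ \ge\ 0.\end{aligned} \tag{10}$$

The Lyapunov function is the sum of two nonnegative terms,

$$V(d,\lambda)=\big(\psi(\lambda)-\psi_*\big)+\Gamma\big(y(\lambda),d\big),\qquad y(\lambda)=A^T\lambda_*+B^T(\lambda-\lambda_*). \tag{11}$$

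For a convex set $\Lambda$ containing $\lambda_*$, we define the convex set

$$\mathcal U(\Lambda)=A^T\Lambda+q^{-1}Q^T(\Lambda-\Lambda).$$

The next lemma allows a residual $r$ in the second equation of (9). This will let us prove that (8) is feasible.

**Lemma 2** *Suppose that all faces reached from $\mathcal U(\Lambda)$ pass the test with factor $\rho$. Let $d\in\mathcal D$ and $\lambda\in\Lambda$.*

*i) We have $\Gamma(y(\lambda),d)\le\Gamma(A^T\lambda,d)+\Gamma(A^T\lambda_*,d)$ and $\|d-d_*\|_W^2\le4V(d,\lambda)$.*

*ii) Given $\lambda^+\in\Lambda$, put*

$$\begin{aligned}v&=A^T\lambda+M^T(\lambda^+-\lambda),& d^+&=x(v),\\ r&=M(d^+-d)+Ad+c,& w&=\lambda^+-q\lambda-\mu\lambda_*.\end{aligned}$$

*Then $V(d^+,\lambda^+)\le qV(d,\lambda)-w^Tr$.*

**Proof.** Write $u,u^+,u_*$ for $A^T\lambda,A^T\lambda^+,A^T\lambda_*$, and $y,y^+$ for $y(\lambda),y(\lambda^+)$. Put $e=\lambda-\lambda_*$ and $\delta=\lambda^+-\lambda$, so that $w=\delta+\mu e$. Then

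$$u-u_*=B^Te+\mu M^Te,\qquad v-u=\frac{B^T\delta+Q^T\delta}q,\qquad v-y=\frac{B^Tw+Q^Tw}q. \tag{12}$$

Each identity splits the diagonal of a parallelogram into its two sides. By (10) and $M=(B+Q)/q$, the two sides have a nonnegative inner product on every face reached from $\mathcal U(\Lambda)$.

We check that all corners lie in $\mathcal U(\Lambda)$. This is clear for $u_*$, $u$, and $u+Q^T\delta/q$. With $\bar\lambda=q\lambda+\mu\lambda_*\in\Lambda$, the other corners are

$$\begin{aligned}
u_*+\mu M^Te&=A^T(\lambda_*+\mu e)+\mu Q^Te,\\
y&=A^T\bar\lambda-\mu Q^Te,\\
v&=A^T\lambda^++Q^T\delta,\\
u_B:=u+B^T\delta/q&=A^T\lambda^+-\mu Q^T\delta/q,\\
y_B:=y+B^Tw/q&=A^T\lambda^++\mu Q^T(\lambda_*-\lambda^+)/q,\\
y_Q:=y+Q^Tw/q&=A^T\bar\lambda+Q^T(\lambda^+-q\lambda-\mu\bar\lambda)/q.
\end{aligned}$$

They belong to $\mathcal U(\Lambda)$ because $\Lambda-\Lambda$ is convex and symmetric. So Lemma 1 applies to all three parallelograms.

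To *i)*: The first parallelogram and $\Gamma\ge0$ give the first inequality. Taking $d=d_*$ in it and using (6) gives $\Gamma(y,d_*)\le\psi(\lambda)-\psi_*$. By (4),

$$\|d-d_*\|_W^2\le2\|d-x(y)\|_W^2+2\|d_*-x(y)\|_W^2\le4\Gamma(y,d)+4\Gamma(y,d_*)\le4V(d,\lambda).$$

To *ii)*: The function $G=\Gamma(\cdot,d^+)$ is convex and nonnegative, and $G(v)=0$. Identity (5) at $d^+$ gives

$$\psi(\lambda^+)-q\psi(\lambda)-\mu\psi_*=G(u^+)-qG(u)-\mu G(u_*)-w^T(Ad^++c).$$

Since $\Gamma(y_Q,d)\ge0$,

$$q\Gamma(y,d)\ge q\big(\Gamma(y,d)-\Gamma(y_Q,d)\big)=qG(y)-qG(y_Q)+w^TQ(d^+-d).$$

Using $r=Q(d^+-d)+Ad^++c$, we obtain

$$\begin{aligned}V(d^+,\lambda^+)-qV(d,\lambda)+w^Tr\le{}&\big[G(u^+)-qG(u)\big]\\&+\big[G(y^+)+qG(y_Q)-qG(y)-\mu G(u_*)\big].\end{aligned} \tag{13}$$

The second parallelogram gives $G(u_B)\le G(u)$. Since $u^+=qu_B+\mu v$, convexity gives $G(u^+)\le qG(u_B)$. So the first bracket is nonpositive.

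The third parallelogram gives $G(y_B)+G(y_Q)\le G(y)$. Furthermore,

$$qy_B+\mu u_*=u_*+B^T(qe+w)=y^+,$$

so $G(y^+)\le qG(y_B)+\mu G(u_*)$. Hence the second bracket is nonpositive as well. □

We measure the initial error by

$$E_0=\max_{d_0+p\in\mathcal D}\Big\{-2(g+Wd_0+A^T\lambda_0)^Tp-p^T\widetilde Wp\Big\}+(\lambda_*-\lambda_0)^T(Ad_0+c). \tag{14}$$

For $\widetilde W=W$, the first term is $2\Gamma(A^T\lambda_0,d_0)$. Identity (5) then shows that

$$E_0=\psi(\lambda_0)-\psi_*+\Gamma(A^T\lambda_0,d_0)+\Gamma(A^T\lambda_*,d_0). \tag{15}$$

This sum of three optimality gaps is positive whenever $(d_0,\lambda_0)$ is not optimal.

**Theorem 1** *Let $\widetilde W=W$, $0<\rho<1$, $0<h\le1/(1+\rho)$, and $q=1-h(1-\rho)$. Let $(d_0,\lambda_0)\in\mathcal D\times\mathbb R^m$ be non-optimal, and put $\Lambda=\{\lambda:\psi(\lambda)-\psi_*\le E_0\}$. Suppose that all faces reached from $\mathcal U(\Lambda)$ pass the test with factor $\rho$.*

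*Then every subproblem (8) is feasible. Whichever multipliers the reference solver returns,*

$$\psi(\lambda_k)-\psi_*\le q^kE_0\qquad\text{and}\qquad\|d_k-d_*\|_W^2\le4q^kE_0\qquad\text{for all }k\ge0.$$

*In particular, if every face passes, these conclusions hold from every such starting point.*

**Proof.** By Lemma 2*i)*, it suffices to show that the iterates exist and satisfy $V(d_k,\lambda_k)\le q^kE_0$. For $k=0$, equation (15) gives $\lambda_0\in\Lambda$, and Lemma 2*i)* gives the bound.

Suppose that the bound holds at $(d,\lambda)=(d_k,\lambda_k)$. Then $\lambda\in\Lambda$. Consider the convex function

$$\varphi(\lambda^+)=\Psi\big(A^T\lambda+M^T(\lambda^+-\lambda)\big)+(Qd-c)^T\lambda^+.$$

In the notation of Lemma 2, $\nabla\varphi(\lambda^+)=-r$. By (9), the possible values of $\lambda_{k+1}$ are exactly the unconstrained minimizers of $\varphi$.

Let $\lambda^+$ be any minimizer of $\varphi$ over the compact set $\Lambda$. Its optimality condition, tested at $q\lambda+\mu\lambda_*\in\Lambda$, is $w^Tr\ge0$. Lemma 2*ii)* therefore gives

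$$\psi(\lambda^+)-\psi_*\le V(d^+,\lambda^+)\le q^{k+1}E_0<E_0.$$

Thus $\lambda^+$ is interior to $\Lambda$. It follows that $r=0$, so (8) is feasible.

The set of unconstrained minimizers of $\varphi$ is convex and meets $\Lambda$. By the preceding argument, it avoids the boundary of $\Lambda$. It is therefore contained in $\Lambda$, and the displayed bound holds for each of its elements. □

The choice $h=1/2$ needs no knowledge of $\rho$ and gives $q=(1+\rho)/2$. The choice $h=1/(1+\rho)$ gives $q=2\rho/(1+\rho)\le\sqrt\rho$. With the latter choice, $\|d_k-d_*\|_W^2\le\epsilon E_0$ holds after at most

$$\left\lceil\frac{2\log(4/\epsilon)}{\log(1/\rho)}\right\rceil \tag{16}$$

iterations. Each iteration uses one hot-start, one product with $A$, and one with $A^T$. Neither strict complementarity nor linear independence of the active constraints is needed.

### 3.3 Inexact Hessians

Now let $\widetilde W\preceq W\preceq\kappa_W\widetilde W$. The left inequality is a normalization, since the objective of (2) can be rescaled.

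We run Algorithm 1 with $h=1/2$ and replace the term $Wd_k$ in (8) by $\widetilde Wd_k+\bar s_k$. Here $\bar s_k$ is a twice smoothed Hessian correction. With $\tau=(\kappa_W-\rho)/(1-\rho)$ and $s_0=\bar s_0=(W-\widetilde W)d_0$, it is defined by

$$s_{k+1}=s_k+\frac{(W-\widetilde W)d_k-s_k}{2\tau},\qquad\bar s_{k+1}=\bar s_k+\frac{s_{k+1}-\bar s_k}{2\tau}. \tag{17}$$

**Corollary 1** *Let $\widetilde W\preceq W\preceq\kappa_W\widetilde W$. Suppose that every face passes the test with factor $\rho\in(0,1)$ when $H_{\mathcal F}$ is formed from $\widetilde W$. From every non-optimal starting point, the modified iteration is well defined and satisfies*

$$\|d_k-d_*\|_{\widetilde W}^2\le4\Big(1-\frac{1-\rho}{4\kappa_W}\Big)^kE_0.$$

**Proof.** Write $W-\widetilde W=C^TC$ and introduce $t=Cd$. Then (1) becomes a QP on $\mathcal D\times\mathbb R^n$ with Hessian $\operatorname{diag}(\widetilde W,I)$, and it satisfies our standing assumptions. Its constraint matrix and our choice of reference matrix are

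$$\begin{bmatrix}A&0\\C&-I\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}\widetilde A&0\\0&-\tau I\end{bmatrix}.$$

For a multiplier $(\xi,\nu)$, put $a=\|\widetilde A^T\xi\|_{\mathcal F}$ and $b=\|\nu\|_2$. On the face $\mathcal F\times\mathbb R^n$, the quadratic form on the left of (3) is at most

$$\big(\rho a+\sqrt{\kappa_W-1}\,b\big)^2+(\tau-1)^2b^2\le\rho a^2+\tau(\tau-1)b^2\le\Big(1-\frac{1-\rho}{\kappa_W}\Big)(a^2+\tau^2b^2).$$

The first step uses convexity of the square, with weights $\rho$ and $1-\rho$. Hence every face of the enlarged problem passes with factor $1-(1-\rho)/(2\kappa_W)$.

Apply Theorem 1 to this problem with $h=1/2$ and $t_0=\nu_0=Cd_0$. Its initial error is (14). The subproblem separates into the modified QP (8), with $\bar s_k=C^T\nu_k$, and the updates

$$t_{k+1}=t_k+\frac{Cd_k-t_k}{2\tau},\qquad\nu_{k+1}=\nu_k+\frac{t_{k+1}-\nu_k}{2\tau}.$$

Multiplying by $C^T$ gives (17) with $s_k=C^Tt_k$. In particular, $C$ is never computed. □

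## 4 Acceleration Without a Contraction Condition

On a fixed face, a Krylov method needs only a well-conditioned preconditioned system. We now obtain a global counterpart by nesting Algorithm 1. In this section, $H_{\mathcal F}$ is again formed from $W$.

**Assumptions 1** *Numbers $\kappa>1$ and $\kappa_W,\chi\ge1$ are known such that $\widetilde W\preceq W\preceq\kappa_W\widetilde W$ and, for all faces $\mathcal F$ and all $\xi$,*

*i) $\kappa^{-1}\|\widetilde A^T\xi\|_{\mathcal F}^2\le\|A^T\xi\|_{\mathcal F}^2\le\|\widetilde A^T\xi\|_{\mathcal F}^2$;*

*ii) $\langle A^T\xi,\widetilde A^T\xi\rangle_{\mathcal F}\ge0$;*

*iii) $\|\widetilde A^T\xi\|_{W^{-1}}\le\chi\|\widetilde A^T\xi\|_{\mathcal F}$.*

Part *i)* is the usual spectral equivalence of Schur complements, normalized by scaling $\widetilde A$. It gives conjugate gradients an $O(\sqrt\kappa)$ bound per digit on each face. Part *ii)* excludes obtuse angles between the true and the reference constraints. Part *iii)* holds for some $\chi$ exactly when all reference Schur complements are nonsingular. The number $\chi$ measures how much the face norms differ, and it will enter only through logarithms.

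Put $K=16\chi\kappa\kappa_W$ and $|\xi|=\|\widetilde A^T\xi\|_{W^{-1}}$. Call a matrix $N$ *regular* if

$$K^{-1}|\xi|\le\|N^T\xi\|_{\mathcal F}\le K|\xi|\qquad\text{for all }\mathcal F\text{ and }\xi.$$

For regular $N$, consider the problems

$$P(N,b,\hat c):\qquad\min_{d\in\mathcal D}\ f(d)+b^Td\quad\text{s.t.}\quad Nd+\hat c=0.$$

Regularity on a minimal face shows that $N$ maps the lineality space of $\mathcal D$ onto $\mathbb R^m$. So each of these problems has an interior feasible point. By (7), its dual function is $K^{-2}$-strongly convex in the norm $|\cdot|$. Let $\lambda_\circ$ be its multiplier, and put $v_\circ=b+N^T\lambda_\circ$.

A *state* is a pair $z=(\lambda,v)$, stored together with $x(v)$. Any $d_0\in\mathcal D$ provides one, because $x(-g-Wd_0)=d_0$. We use the norm $\|z\|=|\lambda|+\|v\|_{W^{-1}}$ and the error

$$e(z)=\|z-(\lambda_\circ,v_\circ)\|.$$

This error dominates the $W$-distance from $x(v)$ to the primal solution. An *$\epsilon$-solver for $N$* takes any $b$, $\hat c$, and $z$ and returns a state $z'$ with $e(z')\le\epsilon\,e(z)$.

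**Lemma 3** *Let $N$ and $M$ be regular. Suppose that every face passes the test with factor $\rho\in(0,1)$ for the pair $(N,M/2)$ in place of $(A,\widetilde A)$, and that $\mu=(1-\rho)/2\ge1/K$. For $0<\epsilon<1$, an $\epsilon$-solver for $N$ is obtained from $O(\mu^{-1}\log(K/\epsilon))$ calls to a $K^{-24}$-solver for $M$. Each call needs one additional product with $N-M$ and one with its transpose.*

**Proof.** An exact step (9) with $h=1/2$ maps $z=(\lambda,v)$ to the solution state $Tz$ of

$$P\big(M,\ b+(N-M)^T\lambda,\ \hat c+(N-M)x(v)\big).$$

We replace $Tz$ by the output $z'$ of the inner solver, started at $z$. Thus $\|z'-Tz\|\le\eta\|z-Tz\|$ with $\eta=K^{-24}$.

Let $D(a,a')=\Gamma(a,x(a'))$, which is the Bregman distance of $\Psi$. By (6), the function (11) for $P(N,b,\hat c)$ is

$$\mathcal V(z)=D\big(v_\circ+N^T(\lambda-\lambda_\circ),\,v_\circ\big)+D\big(v_\circ+(N-\mu M)^T(\lambda-\lambda_\circ),\,v\big).$$

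Lemma 2*ii)*, with $\Lambda=\mathbb R^m$ and $r=0$, gives $\mathcal V(Tz)\le(1-\mu)\mathcal V(z)$.

By (7), the derivative of $D$ along a segment is, at all but finitely many points,

$$(\nabla\Psi(a)-\nabla\Psi(a'))^T\dot a-\langle a-a',\dot a'\rangle_{\mathcal F}.$$

Its modulus is at most $\|a-a'\|_{W^{-1}}(\|\dot a\|_{W^{-1}}+\|\dot a'\|_{W^{-1}})$. Regularity therefore yields

$$|\mathcal V(z_1)-\mathcal V(z_2)|\le5K^2\max\{e(z_1),e(z_2)\}\,\|z_1-z_2\|. \tag{18}$$

In particular, $\mathcal V(z)\le5K^2e(z)^2$.

Write $Tz=(\lambda^+,v^+)$. Strong convexity bounds both $|\lambda-\lambda_\circ|$ and $|\lambda^+-\lambda_\circ|$ by $K\sqrt{2\mathcal V(z)}$. Also, $v^+-v_\circ=(N-M)^T(\lambda-\lambda_\circ)+M^T(\lambda^+-\lambda_\circ)$. Hence

$$e(Tz)^2\le32K^4\mathcal V(z)\le160K^6e(z)^2,\qquad\|z'-Tz\|\le14K^3\eta\,e(z).$$

Combining these bounds with (18) and $K\ge16$, we obtain, for $L=K^{11}$,

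$$\mathcal V(z')\le(1-\mu)\mathcal V(z)+L\eta\,e(z)^2,\qquad e(z')^2\le L\mathcal V(z)+L\eta\,e(z)^2.$$

Put $\beta=\mu/(2L)$. Since $2L\eta\le\beta/2$, each step multiplies $\mathcal V+\beta e^2$ by at most $1-\mu/2$. After $k$ steps,

$$e(z_k)^2\le(1+5K^2/\beta)(1-\mu/2)^ke(z_0)^2.$$

The prefactor is bounded by a fixed power of $K$, which proves the claim. □

The innermost level is a standard accelerated projected gradient method.

**Lemma 4** *Under Assumptions 1, let $N$ be a regular scalar multiple of $\widetilde A$. Then a $K^{-24}$-solver for $N$ is obtained from $O(\sqrt{\kappa_W}\log K)$ hot-starts and products with $W$.*

**Proof.** In the $\widetilde W$-norm, $f_b(d)=f(d)+b^Td$ is $1$-strongly convex and $\kappa_W$-smooth. The projected gradient step $\Pi$ onto the feasible set, with step size $1/\kappa_W$ in this norm, is one hot-start. Let $d_\circ=x(v_\circ)$. By [1, Theorem 10.16],

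$$f_b(\Pi d)-f_b(d_\circ)+\tfrac{\kappa_W}2\|\Pi d-d_\circ\|_{\widetilde W}^2\le\tfrac{\kappa_W}2\|d-d_\circ\|_{\widetilde W}^2.$$

By [1, Theorem 10.42], $j$ accelerated steps from a feasible point $\hat d$ give an objective gap of at most

$$(1-\kappa_W^{-1/2})^j\big(f_b(\hat d)-f_b(d_\circ)+\tfrac12\|\hat d-d_\circ\|_{\widetilde W}^2\big).$$

Starting from $\hat d=\Pi x(v)$, we thus reach a point $\bar d$ with

$$\|\bar d-d_\circ\|_{\widetilde W}^2\le\kappa_W(1-\kappa_W^{-1/2})^je(z)^2.$$

Take one more step $d'=\Pi\bar d$, with multiplier $\lambda'$. Its optimality conditions give $d'=x(v')$, where

$$v'=b+b'+N^T\lambda',\qquad b'=(\kappa_W\widetilde W-W)(d'-\bar d).$$

Here $\|b'\|_{W^{-1}}\le2\kappa_W\|\bar d-d_\circ\|_{\widetilde W}$. The gradient of the dual function at $\lambda'$ is $N(x(v')-x(v'-b'))$, which has dual norm at most $K\|b'\|_{W^{-1}}$. Strong convexity gives $|\lambda'-\lambda_\circ|\le K^3\|b'\|_{W^{-1}}$. Hence $e(\lambda',v')\le3K^4\|b'\|_{W^{-1}}$, and $j=O(\sqrt{\kappa_W}\log K)$ suffices. □

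**Theorem 2** *Suppose that Assumptions 1 hold, and let $0<\epsilon<1$. From any state, the error $e$ for QP (1) can be reduced by the factor $\epsilon$ using*

$$O\big(\sqrt{\kappa\kappa_W}\,(\log K)^3\log(K/\epsilon)\big)$$

*hot-starts and products with $W$, and $O\big(\sqrt\kappa\,(\log K)^2\log(K/\epsilon)\big)$ products with $A$ and $A^T$. The implied constants are absolute, and the method never examines an active set.*

**Proof.** Put $\sigma=\kappa^{-1/2}$, and connect $A$ to $\widetilde A$ through the matrices

$$N_0=A,\quad N_1=2(A+\sigma\widetilde A),\quad N_2=2(1+\sigma)(A+\widetilde A),\quad N_3=8(1+\sigma)\widetilde A.$$

Fix a face and a vector $\xi$, and write $a=A^T\xi$ and $\widetilde a=\widetilde A^T\xi$. Parts *i)* and *ii)* give $\sigma\|\widetilde a\|_{\mathcal F}\le\|N_j^T\xi\|_{\mathcal F}\le16\|\widetilde a\|_{\mathcal F}$. With *iii)*, this shows that all $N_j$ are regular. Parts *i)* and *ii)* also give

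$$\|a+\sigma\widetilde a\|_{\mathcal F}^2\ge2\sigma^2\|\widetilde a\|_{\mathcal F}^2,\qquad\|a-\widetilde a\|_{\mathcal F}\le\|a+\widetilde a\|_{\mathcal F},\qquad\|a-\widetilde a\|_{\mathcal F}^2\le2\|\widetilde a\|_{\mathcal F}^2.$$

For $j=0,1,2$, the differences $N_j-N_{j+1}/2$ are

$$-\sigma\widetilde A,\qquad(1-\sigma)(A-\widetilde A),\qquad2(1+\sigma)(A-\widetilde A).$$

Consequently, every face passes the test for the pairs $(N_j,N_{j+1}/2)$ with the respective factors

$$\frac1{\sqrt2},\qquad\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\frac1{\sqrt2}.$$

In each case $\mu\ge1/K$. Lemma 4 gives a $K^{-24}$-solver for $N_3$. Lemma 3 then gives $K^{-24}$-solvers for $N_2$ and $N_1$, and an $\epsilon$-solver for $N_0$. These three solvers call the level below them $O(\log K)$, $O(\sqrt\kappa\log K)$, and $O(\log(K/\epsilon))$ times, respectively. Multiplying the counts proves the theorem, because the solver for $N_3$ uses no product with $A$ or $A^T$. □

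## 5 Scope and Sharpness

### 5.1 QPs from Model-Predictive Control

Although there may be exponentially many faces, one matrix norm can certify all of them. Let $d$ consist of $m$ free states and of controls restricted to a polyhedron. Let $W=\operatorname{diag}(W_{\rm s},W_{\rm u})$, $A=[A_{\rm s}\ A_{\rm u}]$, and $\widetilde A=[\widetilde A_{\rm s}\ \widetilde A_{\rm u}]$, with $\widetilde A_{\rm s}$ invertible, as in multiple shooting. Then $\operatorname{diag}(W_{\rm s}^{-1},0)\preceq H_{\mathcal F}\preceq W^{-1}$, so every face passes with

$$\rho=\big\|W_{\rm s}^{1/2}\widetilde A_{\rm s}^{-1}(A-\widetilde A)W^{-1/2}\big\|_2.$$

The face-wise test can be much less demanding than this bound. Suppose that the controls lie in a box, that $W_{\rm u}$ is diagonal, and that $A_{\rm u}=\widetilde A_{\rm u}(I+\Theta)$ for a diagonal matrix $\Theta$ of actuator gain errors. Estimating the two blocks separately shows that every face passes with

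$$\rho=\max\Big\{\big\|W_{\rm s}^{1/2}(\widetilde A_{\rm s}^{-1}A_{\rm s}-I)W_{\rm s}^{-1/2}\big\|_2,\ \|\Theta\|_2\Big\}.$$

If this number is below one, Theorem 1 gives a rate independent of the control bounds and weights. The rate is therefore uniform as $W_{\rm u}\to0$, although the face norms then separate without bound.

The all-faces hypothesis is restrictive when every variable is bounded. For $\mathcal D=\{d\ge\ell\}$, the test on the edges forces each column of $A$ to be a multiple of the corresponding column of $\widetilde A$. For such problems, the level-set form of Theorem 1 is the relevant one. If $\lambda_*$ is unique and $E_0$ is small enough, it involves only faces containing $d_*$.

Rank-deficient faces cannot simply be exempted from the test. Take $\mathcal D=\mathbb R_+^2$, $W=\widetilde W=\widetilde A=I$, $A=\left[\begin{smallmatrix}1&\rho\\0&1\end{smallmatrix}\right]$, and $c=-A(1,1)^T$. The only face with a nonsingular reference Schur complement passes with factor $\rho$. Yet (8) is infeasible for every $h>0$ at $d_0=(0,t)^T$ with $t>1+1/\rho$.

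### 5.2 The Damping Threshold

Theorem 1 shows that $h\le1/2$ is safe for all $\rho<1$. The constant $1/2$ cannot be raised.

**Theorem 3** *For every $h\in(1/2,1]$, there are $\rho<1$ and an instance with $n=8$, $m=2$, and $W=\widetilde W=I$ such that:*

*i) every face passes the test with factor $\rho$ and has a nonsingular reference Schur complement;*

*ii) Algorithm 1 has an orbit of period three.*

*For $h=1$, every $\rho\in\big(\tfrac{\sqrt{13}-3}2,1\big)$ is possible.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$, and let $\zeta=e^{2\pi\mathrm i/3}$. Put

$$(\theta_0,\theta_1,\theta_2)=(1,1-\rho,1+\rho),\qquad\gamma_j=\zeta-1+h\theta_j,\qquad\omega_j=\arg\gamma_j\in(0,\pi).$$

Then $\omega_2<\omega_0<\omega_1$. Each consecutive difference is below $\pi/3$, because it is the angle subtended by a real interval of length $h\rho<1$ at a point of height $\sqrt3/2$.

As $\rho\to1$, we have $\omega_1\to5\pi/6$ and $\omega_2\to\arg(\zeta+2h-1)<2\pi/3$. So we can fix $\rho<1$ with $\omega_1-\omega_2>\pi/6$. For $h=1$ we have $\tan(\omega_1-\omega_2)=\sqrt3\rho/(1-\rho^2)$, and the condition is $\rho^2+3\rho>1$.

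Choose $\phi\in(0,\pi/3)$ with $\omega_1-\omega_2+\phi>\pi/2$. Put $\alpha_1=e^{\mathrm i\phi}/\bar\gamma_1$ and $\alpha_2=e^{-\mathrm i\phi}/\bar\gamma_2$. The numbers $\alpha_2\gamma_2$, $\gamma_0^2$, and $\alpha_1\gamma_1$ have arguments $2\omega_2-\phi$, $2\omega_0$, and $2\omega_1+\phi$. All three gaps between these directions on the circle are smaller than $\pi$. Hence there are $t_0,t_1,t_2>0$ with

$$t_0\gamma_0^2+t_1\alpha_1\gamma_1+t_2\alpha_2\gamma_2=0. \tag{19}$$

Scale them so that $ht_j<\cos\phi-\cos(2\pi/3-\phi)$ for $j=1,2$.

The variables form three groups. Group $0$ is a free variable $d^{(0)}\in\mathbb C$. For $j=1,2$, group $j$ consists of $d^{(j,l)}\ge0$ with $l=0,1,2$. Set $c=0$, $g^{(0)}=0$, $g^{(j,l)}=h^{-1}\cos\phi-t_j$, and

$$\widetilde Ad=\sqrt{ht_0}\,d^{(0)}+\sum_{j,l}\alpha_j\zeta^ld^{(j,l)}.$$

Obtain $A$ by multiplying the columns of group $j$ by $\theta_j$. Every $H_{\mathcal F}$ is a coordinate projection that retains group $0$. This proves *i)*, and the free group also ensures the standing assumptions.

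For all integers $k$, let $\lambda_k=-\zeta^k$ and define $d_{k+1}$ by the first equation in (9). In group $j$, the argument of $x$ is the corresponding block of $-h^{-1}\widetilde A^T(\gamma_j\zeta^k)$. Therefore $d_{k+1}^{(0)}=\sqrt{t_0/h}\,\gamma_0\zeta^k$, and

$$d_{k+1}^{(j,l)}=\max\Big\{0,\ t_j-\frac{\cos\phi-\operatorname{Re}(\bar\alpha_j\gamma_j\zeta^{k-l})}h\Big\}=\begin{cases}t_j&\text{if }l\equiv k\pmod3,\\0&\text{otherwise.}\end{cases}$$

The left side of the second equation in (9) is $h^{-1}\zeta^{k-1}$ times the left side of (19), so it vanishes. The free group makes the multiplier of (8) unique. Hence Algorithm 1 follows this periodic sequence. □

### 5.3 A Lower Bound for All Deterministic Methods

**Theorem 4** *Let $0<\rho\le1$ and $n=m\ge3k+3$. Take $\mathcal D=\mathbb R^n$, $W=\widetilde W=\widetilde A=I$, $g=0$, $(d_0,\lambda_0)=0$, and a unit vector $c$. Consider a deterministic algorithm that uses at most $k$ products with $A$ or $A^T$ and any number of hot-starts. There is a nonsingular $A$ satisfying (3) for which its output $\hat d$ obeys*

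$$\|\hat d-d_*\|_2^2\ge\tfrac12\rho^{2k+2}E_0.$$

**Proof.** We may assume that exactly $k$ products are requested, at vectors $a_1,\dots,a_k$. Put $a_{k+1}=\hat d$ and $b_0=-c$. For $j=1,\dots,2k+1$, choose a unit vector $b_j$ orthogonal to $b_0,\dots,b_{j-1}$ and to $a_1,\dots,a_{\min\{j,k+1\}}$. The dimension permits this. Set

$$A=I-\rho\sum_{j=0}^{2k}b_{j+1}b_j^T.$$

Since $a_j\perp b_l$ for $l\ge j$, both $Aa_j$ and $A^Ta_j$ are determined by $a_j$ and $b_0,\dots,b_j$. So the vectors $b_j$ can be chosen while the algorithm runs, consistently with all earlier answers.

We have $\|A-I\|_2\le\rho$ and $d_*=\sum_{j=0}^{2k+1}\rho^jb_j$. Stationarity gives $A^T\lambda_*=-d_*$, whence $E_0=\lambda_*^Tc=\|d_*\|_2^2$. Since $\hat d\perp b_j$ for $j>k$,

$$\|\hat d-d_*\|_2^2\ge\rho^{2k+2}\sum_{j=0}^k\rho^{2j}\ge\tfrac12\rho^{2k+2}\|d_*\|_2^2.\qquad\square$$

The theorem has three consequences in high dimension.

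First, for $\rho<1$, the accuracy in (16) requires at least $\log(1/(2\epsilon))/(2\log(1/\rho))-1$ products. Algorithm 1 meets this bound within a factor $8+o(1)$ as $\epsilon\to0$. The hard instances have no inequalities. Under the face-wise test, inequalities therefore raise the worst-case product count by at most a constant factor.

Second, after $\widetilde A$ is rescaled by $1+\rho$, these instances satisfy Assumptions 1 with $\sqrt\kappa=(1+\rho)/(1-\rho)$ and $\chi=\kappa_W=1$. The zero state has error at most $(1+\sqrt\kappa)\|d_*\|_2$. For $\kappa\ge4$ and $\epsilon\le1/(9\kappa)$, the task in Theorem 2 thus requires $\Omega(\sqrt\kappa\log(1/\epsilon))$ products with $A$ or $A^T$. The bound on these products in Theorem 2 is optimal up to powers of $\log K$.

Third, for $\rho=1$ the iteration matrix of the undamped method is block triangular, with nilpotent diagonal blocks $-\Delta$ and $-\Delta^T$. Its spectral radius is zero. Even so, $\Omega(n)$ products are needed to bring the squared error below $E_0/2$. A dimension-free theory must therefore rest on more than spectral radii.

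## 6 Conclusions

A reference QP that passes the energy-norm test on every face is a global preconditioner, however much the norms of the faces differ. With equal Hessians, it suffices to damp the constraint residual and the multiplier step of the iteration in [8]. The active set stays inside the black box, the subproblems remain feasible, and the damping $1/(1+\rho)$ gives a product count of optimal order. Under Assumptions 1, nesting the same iteration gives a Krylov-type bound without a contraction condition.

Two questions remain open. We do not know whether the dependence on $\chi$ in Theorem 2 can be removed. We also do not know whether some other method has a dimension-free global rate when (3) holds only on the faces of full rank. The last example in Section 5.1 shows that Algorithm 1 does not.
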